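# Model Distillation as Exploration: When Pricing Trees Can Replace Price Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that sets personalized prices with a demand model, and refits the model on the resulting sales, may never discover that its prices are wrong. The usual remedy is to experiment with prices. We show that distilling the model into a decision tree can do the same job. We assume that the model class $\mathcal F$ contains the true demand, that revenue has a single nondegenerate peak and is smooth in price and in one continuous feature, and that this feature shifts the optimal price. The firm repeatedly fits a teacher and posts a deterministic tree that tracks the teacher's prices at a prescribed, slowly increasing resolution. Its regret over $T$ customers is $O(\sqrt{T\log|\mathcal F|})$ for finite classes, and $O(T^{(d+2)/(d+4)})$ for nonparametric classes that are smooth in all $d$ features. No algorithm, randomized or not, has a better worst-case order, whereas posting the teacher's own prices can give linear regret. For closed classes that are smooth in all features, we also drop the assumption that a feature shifts the price and characterize when sufficiently accurate retraining must converge. The only errors that can survive distillation are those in which the teacher's wrong prices are locally constant.

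## 1 Introduction

Firms that personalize prices often need a policy that people can read and approve. Biggs, Sun and Ettl (2021) obtain one by distillation. A flexible *teacher* model estimates demand, and a *student* tree is grown to maximize the revenue that the teacher predicts. They bound the student's regret by an approximation error plus the teacher's estimation error. In that bound the simplicity of the student is only a cost, although in their simulations the student often earns more than the teacher.

Their guarantee requires a teacher that is accurate for every customer at every price. It is unclear where such a teacher would come from once the method is in use. A deterministic policy offers each type of customer one price, so a model with the wrong price sensitivity can predict every observed sale probability correctly and keep recommending the same wrong prices. This is known as incomplete learning. The standard solution is to perturb prices deliberately, which is awkward where interpretability matters most, as with airline fares that must be filed as rules.

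We show that the student can supply the missing variation. The teacher's prices vary continuously, while the student's prices form a staircase around them. Within a leaf, features vary and the price does not. Across the boundary of a leaf, the price varies and features hardly do. Steps of size $h$ cost about $h^2$ in revenue, as does a random perturbation of size $h$, and we prove that they are informative enough to take its place.

Discontinuities are a familiar source of causal estimates, but three further problems arise here. The tree is chosen for revenue, so its jumps need not be regularly placed, and it is close to the teacher only on average. The jumps reveal demand only near the current prices, so the next teacher may extrapolate badly. Finally, each teacher determines the data from which the next one learns.

Appendix A gives an example with two linear demand models. A firm that posts the teacher's prices loses one ninth of the optimal revenue forever, with probability 0.6. A firm that distills each teacher into two leaves eventually loses about 0.1%, with probability one.

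Our contributions are as follows. Under the smoothness, single-peak and price-shift assumptions of Section 3.2, we bound the regret of the retraining loop for any model class and any sufficiently coarse student (Theorem 1). The teacher needs to be accurate only at the prices that were charged. This gives the two rates in the abstract with $O(\log T)$ refits. For independent features with consistent effects and strongly concave revenue, the population version of the greedy algorithm of Biggs et al. builds suitable trees by itself (Proposition 1). We then show that the rates are optimal (Theorem 2), that a student too faithful to its teacher can do much worse (Theorem 3), and which errors distillation can leave uncorrected (Theorem 4).

## 2 Related literature

Prescriptive trees have mainly been studied as a way to turn a fixed dataset into a policy (Kallus, 2017; Bertsimas et al., 2019; Biggs et al., 2021; Drissi et al., 2026). We study the data that such a tree generates after deployment.

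Incomplete learning under myopic decisions was analyzed by Lai and Robbins (1982), Harrison et al. (2012) and den Boer and Zwart (2014). Optimal parametric pricing policies add deliberate price dispersion (Keskin and Zeevi, 2014; Ban and Keskin, 2021). For nonparametric personalized pricing, Chen and Gallego (2021) obtain regret $O(T^{(d+2)/(d+4)}\log^2T)$ by testing several prices in each cell of a partition, and show that the exponent is optimal. They require less smoothness than we do and no feature that shifts the price, so we prove a lower bound for our own setting. For general model classes and finitely many actions, Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) reduce contextual bandits to regression by randomizing over actions. Theorem 1 is a reduction of this kind with continuous prices and no randomization.

Greedy algorithms are known to succeed in linear models with diverse features (Qiang and Bayati, 2016; Kannan et al., 2018; Bastani et al., 2021). Chai et al. (2026) use feature diversity in semiparametric pricing, and Li et al. (2026) obtain exploration from regularization. The closest general theory is that of Slivkins, Xu and Zuo (2025), from whom we borrow the term *decoy*. For finite contexts, actions and classes, they show that the greedy algorithm can fail exactly when a decoy exists, and they remark that its success appears to require parametric structure. Our classes may be nonparametric and may contain decoys. The loop succeeds because the greedy step is restricted to a coarse policy.

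The identification idea is that of regression discontinuity. Cohen et al. (2016) estimated demand from the rounding of Uber's surge prices, and Narita and Yata (2021) treat general algorithmic rules as natural experiments. In control theory, nonlinear or switching feedback is known to restore identifiability (Gustavsson et al., 1977). These works concern estimation under a given rule. Our results concern the regret of the rules produced by retraining.

## 3 Methodology

### 3.1 Problem formulation

Customers $t=1,2,\dots$ arrive with i.i.d. features $x_t=(u_t,z_t)\in[0,1]\times[0,1]^{d-1}$. We single out one continuous feature $u$, such as income or time to departure. Its conditional density given $z$ lies in $[1/\Lambda,\Lambda]$. The distribution of $z$ is arbitrary and may be discrete. We treat the feature distribution as known, since learning it requires no sales data.

Prices lie in a compact interval $P\subset(0,1]$. Offered price $p_t$, the customer buys ($y_t=1$) with probability $f(x_t,p_t)$, conditionally independently of the past. The unknown $f$ belongs to a class $\mathcal F$ of measurable functions with values in $[0,1]$. For $g\in\mathcal F$, let $r_g(x,p)=p\,g(x,p)$ be the revenue and $\tau_g(x)$ the price that maximizes it. For a policy $\pi$, define
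$$\mathrm{Reg}_g(\pi)=\mathbb E_X\big[r_g(X,\tau_g(X))-r_g(X,\pi(X))\big],\qquad \mathrm{Err}_\pi(g)=\mathbb E_X\big[(r_g-r_f)(X,\pi(X))^2\big].$$

Before customer $t$ arrives, the firm holds a teacher $g_t\in\mathcal F$ and a student $\pi_t$, both computed from past data. It charges $\pi_t(x_t)$. Its regret is $R_T=\sum_{t\le T}\mathbb E\,\mathrm{Reg}_f(\pi_t)$.

We call $\mathrm{Reg}_{g_t}(\pi_t)$ the *distillation loss*. The firm can compute it, and minimizing it over trees is the population form of the problem posed by Biggs et al.

**Definition.** For $0<h\le1$, a policy $\pi$ is *$h$-coarse* if, for every $z$, either $[0,1]$ is partitioned into intervals of length at least $h$ on which $\pi(\cdot,z)$ is constant, or distinct values of $\pi(\cdot,z)$ differ by at least $h$.

A tree is $h$-coarse if each leaf has width at least $h$ in $u$, however it splits the other features. It is also $h$-coarse if its prices come from a ladder with step $h$.

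### 3.2 Regret guarantees

Fix constants $0<\mu\le1\le M$ and $\nu>0$, and put $L=M/\mu$.

**Assumption 1 (smoothness).** For every $g\in\mathcal F$ and $z$, the gradient of $r_g$ in $(u,p)$ is bounded by $M$ and is $M$-Lipschitz.

No regularity in $z$ is required. We call $\mathcal F$ *fully smooth* if the same bounds hold for the gradient in all of $(x,p)$.

**Assumption 2 (single peak).** For every $g\in\mathcal F$ and $x$, we have $\partial_pr_g(x,\tau_g(x))=0$ and $|\partial_pr_g(x,p)|\ge\mu|p-\tau_g(x)|$ for all $p\in P$.

Say that $g$ is *responsive at $z$* if $\tau_g(u',z)-\tau_g(u,z)\ge\mu(u'-u)$ whenever $u<u'$.

**Assumption 3 (price shift).** At least one of the following holds.

(a) Every $g\in\mathcal F$ is responsive at every $z$.

(b) The true model has $\partial_ur_f\ge2\nu$ everywhere, and every $g\in\mathcal F$ is responsive at each $z$ for which $\min_u\max_p\partial_ur_g(u,z,p)>\nu$.

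Version (b) allows models that ignore $u$ or get the sign of its effect wrong. It asks only that a model whose demand rises with $u$ also raise its price.

For example, take $g=\Phi(v(x)-b(z)p)$, with $\Phi$ the logistic or normal distribution function. Let $v$ and its first two $u$-derivatives be uniformly bounded, let $b$ range in a compact subset of $(0,\infty)$, and let $P$ contain the unconstrained optimal prices. The first-order condition is $bp\,(\Phi'/\Phi)(v-bp)=1$. Its left side increases in $p$ and decreases in $v$, at rates bounded away from zero and infinity. Hence Assumptions 1, 2 and 3(b) hold as soon as the true $\partial_uv$ is bounded below by a positive constant.

Put $W=\lceil32L^3\rceil$ and $\gamma=1/(4W)$.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $h_t$, $\ell_t$ and $D_t\ge1$ be deterministic, with $h_t$ nonincreasing. Suppose that, for every $t$, the student $\pi_t$ is $h_t$-coarse and*
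$$\mathbb E\,\mathrm{Reg}_{g_t}(\pi_t)\le\ell_t,\qquad \mathbb E\sum_{s\le(1-\gamma)t}\mathrm{Err}_{\pi_s}(g_t)\le D_t. \tag{1}$$
*Put $\varepsilon_t=\ell_t+h_t^2+D_t/(t h_t^2)$, and suppose that $t\varepsilon_t$ is nondecreasing. Then, for every $t$,*
$$\mathbb E\,\mathrm{Reg}_f(\pi_t)\le C\left(\ell_t+h_t^2+\frac{D_t}{t\,h_t^2}\right).$$
*The constant $C$ depends only on $M,\mu,\nu,\Lambda$, and in particular not on $d$.*

The proof is in Appendix B. The second condition in (1) is an ordinary regression guarantee on the logged distribution. It replaces accuracy at all prices, and the initial teacher may be any member of $\mathcal F$.

The bound has an approximation term and an estimation term, and the estimation term *decreases* as the student becomes coarser. If $h$ and $\ell$ are fixed and $D_t=o(t)$, the long-run regret per customer is $O(\ell+h^2)$. To make it vanish, the trees must grow.

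Define refit times $t_1=1$ and $t_{j+1}=\lceil t_j/(1-\gamma)\rceil$. There are $O(\log T)$ of them up to time $T$. If the firm refits at least at these times, then $g_t$ has been trained on every customer $s\le(1-\gamma)t$.

**Corollary 1.** *Let Assumptions 1–3 hold and $2\le|\mathcal F|<\infty$. Fit the teacher by least squares on all past sales, at least at the times $t_j$. Let $h_t=\min\{1,(\log|\mathcal F|/t)^{1/4}\}$, and let $\pi_t$ be $h_t$-coarse with distillation loss $O(h_t^2)$. Then $R_T=O(\sqrt{T\log|\mathcal F|})$.*

Such a tree always exists. Divide the range of $u$ into $\lfloor1/h\rfloor$ equal intervals and refine the other features far enough. Refitting after every customer is allowed and requires no knowledge of $\gamma$.

**Corollary 2.** *Let Assumptions 1–3 hold and let $\mathcal F$ be fully smooth, with no further restriction on its size. Rebuild the teacher and student at the times $t_j$, using the projection teacher of Appendix C. Let $h_t=t^{-1/(d+4)}$, and let $\pi_t$ be $h_t$-coarse with $\sup_x|\pi_t(x)-\tau_{g_t}(x)|=O(h_t)$. Then $R_T=O(T^{(d+2)/(d+4)})$, with a constant that may depend on $d$.*

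A regular grid with each cell priced optimally for the teacher, as in the approximation theorem of Biggs et al., is an admissible student here.

### 3.3 Recursive partitioning for student trees

Coarseness need not be imposed by hand. Consider the population version of the student prescriptive tree algorithm of Biggs et al. For a box $A$, put
$$\mathcal R(A)=\max_{p\in P}\mathbb E\big[r_g(X,p)\mathbf 1_A(X)\big].$$
At node $A$, choose the axis-aligned split that maximizes $\mathcal R(A_1)+\mathcal R(A_2)$. Accept it if it improves revenue by at least $\theta>0$ per customer in the node, that is, if
$$\mathcal R(A_1)+\mathcal R(A_2)-\mathcal R(A)\ge\theta\,\mathbb P(A).$$
Otherwise $A$ is a leaf and receives the maximizing price.

**Proposition 1.** *Let $g$ be fully smooth and satisfy Assumption 2, with $r_g$ of class $C^2$ and $\partial_p^2r_g\le-\mu$. Let $X$ have a Lipschitz density on $[0,1]^d$ that is bounded away from zero.*

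*(a) Every side of every leaf has length at least $\min\{1,c\sqrt\theta\}$.*

*(b) Suppose also that the features are independent and have consistent effects: for each $i$ there are $\lambda_i\ge0$ and a sign $\sigma_i$ with $\lambda_i\le\sigma_i\,\partial_{x_i}\partial_pr_g\le K\lambda_i$ everywhere. Then $|\pi-\tau_g|\le C\sqrt\theta$ everywhere.*

*The constants depend only on $M,\mu,K,d$ and the density.*

The proof is in Appendix D. When every model in $\mathcal F$ meets these conditions, taking $\theta$ proportional to $h_t^2$ gives a student admissible for both corollaries. The firm then reaches the stated rates by regression and greedy revenue maximization alone. The only quantity it schedules, besides the refits, is a stopping threshold.

## 4 Benchmarks

### 4.1 Algorithms that experiment

Allowing arbitrary price experiments does not improve either rate.

**Theorem 2.** *(a) For integers $T\ge D\ge1$, there is a class with $|\mathcal F|=2^D$, satisfying Assumptions 1, 2 and 3(a) with absolute constants, on which every pricing algorithm has worst-case regret at least $c\sqrt{TD}$.*

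*(b) For every $d$ and $T$, there is a fully smooth class on which every pricing algorithm has worst-case regret at least $c_dT^{(d+2)/(d+4)}$. It satisfies Assumptions 2 and 3(a) and the conditions of Proposition 1, with constants depending only on $d$.*

### 4.2 Students that are too faithful

The factor $h^{-2}$ in Theorem 1 reflects a real delay in learning, even for least squares.

**Theorem 3.** *For every $D\ge1$, there are a class with $|\mathcal F|=2^D$ satisfying Assumptions 1, 2 and 3(a) with absolute constants, a true model, and an initial sample of $D$ sales records, with the following property. If the teacher is fitted by least squares and $\sup_x|\pi_t-\tau_{g_t}|\le h/10$ for all $t$, where $0\le h\le1$, then*
$$R_T\ge c\min\{T,\ D/h^2\}.$$
*In particular, posting the teacher's prices ($h=0$) gives linear regret.*

The teachers in this example have prices that are affine in $u$ within each market. A student that fits a linear price rule in each market reproduces them and also has linear regret. Simplicity alone is therefore not enough. Theorems 2 and 3 are proved in Appendix E.

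### 4.3 Errors that survive distillation

We now drop Assumption 3. Call $g\in\mathcal F$ a *decoy* if $\tau_g\ne\tau_f$ but $g(x,\tau_g(x))=f(x,\tau_g(x))$ for all $x$. If a decoy's own prices are posted, it predicts sales perfectly and nothing contradicts it. Call a decoy *flat* if $\tau_g$ is constant near every point at which it differs from $\tau_f$.

In this subsection, $t$ indexes refits. A *run* is a sequence of teachers $g_t\in\mathcal F$ and trees $\pi_t$, where all leaves of $\pi_t$ have all sides at least $h_t>0$, such that
$$\mathrm{Reg}_{g_t}(\pi_t)\to0\qquad\text{and}\qquad\sup_{t>s}\mathrm{Err}_{\pi_s}(g_t)=o(h_s^2)\ \text{ as }s\to\infty.$$
The second condition can be met almost surely by collecting enough sales under each tree (Appendix F).

**Theorem 4.** *Let $\mathcal F$ be fully smooth, satisfy Assumption 2 and be closed under uniform convergence. Let $X$ have a density bounded away from zero and infinity. Then $\mathrm{Reg}_f(\pi_t)\to0$ in every run if and only if $\mathcal F$ contains no flat decoy.*

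Thus distillation removes every decoy except those that see no reason to personalize where they are wrong. In particular, every run converges if no model in the class charges a constant price on an open set. No monotonicity is needed for this conclusion.

## 5 Conclusion

For smooth, single-peaked revenue and a feature that shifts the optimal price, the revenue given up by a pricing tree buys the information needed to improve it. Retraining and distilling at the right resolution attains the worst-case regret order of the best experimenting algorithm, while deploying the teacher can fail permanently.

The results have limits. The teacher must be smooth in price and in one feature, which excludes unsmoothed boosted trees. The class must contain the true demand. The trees must grow if regret per customer is to vanish, and at a fixed size we control regret only up to a constant factor. Misspecified teachers and revenue curves with several peaks remain open.

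---

# Supplementary Material

Throughout, $c$ and $C$ are positive constants that depend only on the constants in the assumptions in force.

## A A toy example

Let $u$ be uniform on $[0,1]$, let $P=[0.3,0.75]$, and put $s(u)=(4+u)/10$. The class consists of the true model $f$ and one alternative $g$:
$$f(u,p)=\tfrac12\big(3s(u)-p\big),\qquad g(u,p)=2s(u)-p.$$
Their optimal prices are $\tau_f=3s/2$ and $\tau_g=s$. Since $g-f=(s-p)/2$, the model $g$ is a decoy. This is a personalized version of the uninformative price of Harrison et al. (2012).

Start with one record at $(u,p)=(1,0.3)$, where $f=0.6$ and $g=0.7$. With probability 0.6 it is a sale, and $g$ leads in squared error by $0.16-0.09=0.07$. If the firm then posts $\tau_g$, the two models make identical predictions and the lead never changes. The firm earns $s^2$ instead of $9s^2/8$ forever.

Suppose instead that the firm splits at $u=1/2$ and prices each half optimally for the current teacher. Under either resulting tree, the mean of $(g-f)^2$ is positive. By the strong law for bounded martingale differences, least squares eventually selects $f$ permanently. The remaining loss is $\frac12(0.075)^2/12$ per customer, about 0.1% of the optimal revenue $0.22875$.

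## B Proof of Theorem 1

Assumptions 1 and 2 give
$$\tfrac\mu2(p-\tau_g)^2\le r_g(x,\tau_g)-r_g(x,p)\le\tfrac M2(p-\tau_g)^2. \tag{2}$$
They also make $\tau_g$ $L$-Lipschitz in $u$. Indeed, suppressing $z$,
$$\mu|\tau_g(u')-\tau_g(u)|\le|\partial_pr_g(u,\tau_g(u'))-\partial_pr_g(u',\tau_g(u'))|\le M|u-u'|.$$

The first two lemmas concern a fixed $z$, which we omit from the notation.

**Lemma 1.** *Let $\pi$ be $h$-coarse and $K\ge1$. Let $I\subset[0,1]$ and $J\subset P$ be intervals with $|I|=\rho$, $|J|\le K\rho$ and $h\le K\rho$. Let $\Delta$ be $C^1$ with $|\partial_u\Delta|\ge b>0$ on $I\times J$. Then, on a subset of $I$ of length at least $\rho/2$,*
$$\pi(u)\notin J\quad\text{or}\quad|\Delta(u,\pi(u))|>\frac{bh}{12K}.$$

*Proof.* On $I$, the policy takes at most $\max\{|I|/h+2,\ |J|/h+1\}\le3K\rho/h$ values in $J$. For each such value $p$, the function $\Delta(\cdot,p)$ is monotone with slope at least $b$ in absolute value. So $|\Delta(\cdot,p)|\le bh/(12K)$ on a set of length at most $h/(6K)$. These sets have total length at most $\rho/2$. ∎

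The next lemma is the main step. It says that a smooth function that is small along a staircase has a small gradient along the curve that the staircase approximates.

**Lemma 2.** *Let $\Delta$ be a function on $[0,1]\times P$ whose gradient is bounded by $2M$ and is $2M$-Lipschitz. Let $\tau:[0,1]\to P$ have difference quotients in $[\mu,L]$, and let $\pi$ be $h$-coarse. Then*
$$\int_0^1|\nabla\Delta(u,\tau(u))|^2du\le C\left(h^2+\int_0^1(\pi-\tau)^2du+\frac1{h^2}\int_0^1\Delta(u,\pi(u))^2du\right).$$

*Proof.* Write
$$a(u)=|\nabla\Delta(u,\tau(u))|,\qquad H(u)=(\pi(u)-\tau(u))^2+h^{-2}\Delta(u,\pi(u))^2.$$
Let $\epsilon=\mu/(96ML)$ and $S=\{u:\epsilon a(u)\ge h\}$. Outside $S$ we have $a\le h/\epsilon$, so it suffices to prove $\int_Sa^2\le C\int_0^1H$.

Fix $u_0\in S$. Put $a_0=a(u_0)$ and $\rho=\epsilon a_0$, so that $h\le\rho\le1/48$. Let $I\subset[0,1]$ be a closed interval of length $\rho$ containing $u_0$, and let
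$$J=\{p\in P:|p-\tau(u_0)|\le2L\rho\}.$$
For $u\in I$, every price within $\rho$ of $\tau(u)$ lies in $J$. On $I\times J$, the gradient of $\Delta$ is within $6ML\rho=\mu a_0/16$ of $(v_u,v_p)=\nabla\Delta(u_0,\tau(u_0))$. We claim that $H\ge ca_0^2$ on at least half of $I$.

*Case 1: $|v_u|\ge\mu a_0/8$.* Then $|\partial_u\Delta|\ge\mu a_0/16$ on $I\times J$. Apply Lemma 1 with $K=4L$. On half of $I$, either $|\pi-\tau|>\rho=\epsilon a_0$ or $|\Delta(u,\pi(u))|>\mu a_0h/(768L)$. Either alternative gives the claim.

*Case 2: $|v_u|<\mu a_0/8$.* Then $|v_p|\ge7a_0/8$. On $I\times J$, the derivative $\partial_p\Delta$ has constant sign, and
$$|\partial_u\Delta|\le\tfrac3{16}\mu a_0,\qquad\tfrac{13}{16}a_0\le|\partial_p\Delta|\le2a_0.$$
Since $\tau$ increases at rate at least $\mu$, the function $u\mapsto\Delta(u,\tau(u))$ is monotone on $I$ with slope at least $\mu a_0/2$ in absolute value. Its absolute value therefore exceeds $\mu a_0\rho/8$ on half of $I$. At each such point, either $|\pi-\tau|>\mu\rho/32$, or
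$$|\Delta(u,\pi(u))|\ge\frac{\mu a_0\rho}8-2a_0\frac{\mu\rho}{32}\ge\frac{\mu a_0h}{16}.$$
Again the claim follows.

Thus $a_0^2|I|\le C\int_IH$. These intervals cover $S$. By the Vitali covering lemma, there is a disjoint subfamily whose fivefold enlargements cover $S$. The function $a$ is $4ML$-Lipschitz, so $a\le a_0+12ML\rho\le2a_0$ on the enlargement of $I$. Summing over the subfamily gives $\int_Sa^2\le20\sum a_0^2|I|\le C\int_0^1H$. ∎

Correct slopes at the old prices do not stop one teacher from overshooting. They do force progress over a bounded number of teachers.

**Lemma 3.** *Fix $x$ and models $g^0,\dots,g^W\in\mathcal F$. Put $p_i=\tau_{g^i}(x)$, $e_i=|p_i-\tau_f(x)|$, and*
$$\xi=\max_{i<j}|\partial_p(r_{g^j}-r_f)(x,p_i)|.$$
*Then $e_W\le e_0/4+C\xi$.*

*Proof.* Let $\eta=\xi/\mu$ and $i<j$. Assumptions 1 and 2 give
$$\mu e_i\le|\partial_pr_f(x,p_i)|\le Me_i,\qquad\mu|p_i-p_j|\le|\partial_pr_{g^j}(x,p_i)|\le M|p_i-p_j|.$$
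The two derivatives differ by at most $\xi$. Hence
$$e_i\le L|p_i-p_j|+\eta,\qquad e_j\le e_i+|p_i-p_j|\le2Le_i+\eta. \tag{3}$$
By the second inequality, all $W+1$ prices lie within $2Le_0+\eta$ of $\tau_f(x)$. So some pair $i<j$ has $|p_i-p_j|\le(4Le_0+2\eta)/W$. Apply the first inequality of (3) to this pair, and the second to the pair $(i,W)$. This gives $e_W\le8L^3e_0/W+C\eta$, and $W\ge32L^3$. ∎

**Proof of the theorem.** Let $X=(U,Z)$ be independent of the history.

*Step 1: teachers are rarely unresponsive.* Let $\beta_s$ be the probability that $g_s$ is not responsive at $Z$. We show that $\beta_s\le C\varepsilon_s$ for $s\ge2$. Under Assumption 3(a), $\beta_s=0$.

Under Assumption 3(b), suppose that $g_s$ is not responsive at $z$, and put $\Delta=r_{g_s}-r_f$. There is a point $u_0$ with $\partial_u\Delta(u_0,z,p)\le-\nu$ for all $p$. Hence $\partial_u\Delta\le-\nu/2$ on $I\times P$, for an interval $I$ of length $\rho=\nu/(4M)\le1/8$.

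Apply Lemma 1 with $J=P$ and $K=1/\rho$ to any earlier student $\pi_k$, which is $h_s$-coarse. It gives $\int\Delta(u,z,\pi_k(u,z))^2du\ge ch_s^2$. Therefore $ch_s^2\beta_s\le\mathbb E\,\mathrm{Err}_{\pi_k}(g_s)$. There are at least $s/3$ indices $k\le(1-\gamma)s$. Summing over them and using (1) yields $\beta_s\le CD_s/(sh_s^2)\le C\varepsilon_s$.

*Step 2: later teachers know the slope at earlier prices.* For $s<s'$, put
$$\xi_{s,s'}=\partial_p(r_{g_{s'}}-r_f)(X,\tau_{g_s}(X)).$$
For each $z$ at which $g_s$ is responsive, apply Lemma 2 with $\Delta=r_{g_{s'}}-r_f$, $\tau=\tau_{g_s}$ and $\pi=\pi_s$. For the other $z$, use $|\xi_{s,s'}|\le2M$. By (2), $\mathbb E(\pi_s-\tau_{g_s})^2\le2\ell_s/\mu$. The density bounds, Step 1 and $h_s\ge h_{s'}$ give, for $s\geq 2$,
$$\mathbb E\,\xi_{s,s'}^2\le C\big(\varepsilon_s+h_{s'}^{-2}\,\mathbb E\,\mathrm{Err}_{\pi_s}(g_{s'})\big). \tag{4}$$

*Step 3: a recursion.* Let $m_t=\mathbb E(\tau_{g_t}(X)-\tau_f(X))^2$, and fix $t\ge2/\gamma$. For $0\le i<W$, let $B_i$ be the set of integers in
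$$\big(t/2+2i\gamma t,\ \ t/2+(2i+1)\gamma t\big],$$
and let $B_W=\{t\}$. For $i<W$ we have $|B_i|\ge\gamma t/2$. If $s\in B_i$ and $s'\in B_j$ with $i<j$, then $s\le s'-\gamma t\le(1-\gamma)s'$.

For the analysis only, draw $s_i$ uniformly from $B_i$, independently of each other and of everything else. Fix $i<j$ and $s_j=s'$, and average (4) over $s_i$. By (1), its last term averages to at most
$$\frac{D_{s'}}{|B_i|\,h_{s'}^2}\le\frac2\gamma\,\varepsilon_{s'}.$$
Since $s\varepsilon_s$ is nondecreasing, $\varepsilon_s\le2\varepsilon_t$ for $t/2<s\le t$. Hence $\mathbb E\,\xi_{s_i,s_j}^2\le C\varepsilon_t$.

Now apply Lemma 3 to $g_{s_0},\dots,g_{s_W}$. Square its conclusion, bound the maximum over pairs by the sum, and take expectations:
$$m_t\le\tfrac18\max_{t/2<s<t}m_s+C_1\varepsilon_t.$$

*Step 4: induction.* Let $A=\max\{2/\gamma,2C_1\}$. For $t<2/\gamma$, we have $m_t\le1\le t\varepsilon_t\le A\varepsilon_t$. For larger $t$, the recursion and the induction hypothesis give $m_t\le(A/4+C_1)\varepsilon_t\le A\varepsilon_t$. Finally, by (2),
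$$\mathbb E\,\mathrm{Reg}_f(\pi_t)\le M\,\mathbb E(\pi_t-\tau_{g_t})^2+Mm_t\le2L\ell_t+MA\varepsilon_t.\qquad∎$$

## C Proofs of the corollaries

**Corollary 1.** We use a standard least squares bound (compare Agarwal et al., 2012) and include its proof. Fix $g\in\mathcal F$ and put $\delta_s=(g-f)(x_s,p_s)$. The excess squared error of $g$ on customer $s$ is
$$Q_s(g)=\delta_s^2-2\delta_s\big(y_s-f(x_s,p_s)\big).$$
By Hoeffding's lemma and $|\delta_s|\le1$,
$$\mathbb E[e^{-Q_s(g)}\mid x_s,\text{past}]\le e^{-\delta_s^2/2}\le1-\delta_s^2/3.$$
Prices are at most 1, so $\mathbb E[e^{-Q_s(g)}\mid\text{past}]\le\exp(-\mathrm{Err}_{\pi_s}(g)/3)$. It follows that
$$S_n(g)=\sum_{s\le n}\big(\mathrm{Err}_{\pi_s}(g)/3-Q_s(g)\big)$$
satisfies $\mathbb Ee^{S_n(g)}\le1$. By Jensen's inequality, $\mathbb E\max_gS_n(g)\le\log|\mathcal F|$.

The least squares fit has $\sum_{s\le n}Q_s\le0$, so (1) holds with $D_t=3\log|\mathcal F|$. The same bound holds if the fit includes initial records at fixed features and prices, since each contributes a factor $\mathbb Ee^{-Q}\le1$.

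With $\ell_t$ a constant multiple of $h_t^2$, the sequence $t\varepsilon_t$ is nondecreasing. Theorem 1 bounds the regret at time $t\ge\log|\mathcal F|$ by $C\sqrt{\log|\mathcal F|/t}$. For smaller $t$, the trivial bound 1 gives the same estimate. Summing over $t$ completes the proof. ∎

**Corollary 2.** Batch $j$ consists of $n_j=t_{j+1}-t_j\le2t_j$ customers, all priced by one policy $\pi^j$. Put $w_j=h_{t_j}$ and partition $[0,1]^d$ into $\lceil1/w_j\rceil^d$ equal cubes. Let $V_j\subset L_2(X)$ be the space of functions that are affine in $(x,\pi^j(x))$ on each cube. Its dimension is $O(w_j^{-d})$.

By full smoothness, the teacher's price is Lipschitz in $x$, and $\pi^j$ is within $O(w_j)$ of it. So the graph of $\pi^j$ over each cube has diameter $O(w_j)$. By Taylor's theorem, $r_f(\cdot,\pi^j)$ is uniformly within $O(w_j^2)$ of $V_j$.

Take an orthonormal basis $(\psi_k)$ of $V_j$ and put
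$$\tilde r_j=\sum_k\Big(\frac1{n_j}\sum_{s\text{ in batch }j}p_sy_s\psi_k(x_s)\Big)\psi_k.$$
Given the earlier batches, each coefficient is unbiased and has variance at most $1/n_j$. Therefore
$$n_j\,\mathbb E\|\tilde r_j-r_f(\cdot,\pi^j)\|^2\le C(n_jw_j^4+w_j^{-d})\le Ct_j^{d/(d+4)}.$$

The *projection teacher* is any $g\in\mathcal F$ that minimizes
$$F(g)=\sum_jn_j\|r_g(\cdot,\pi^j)-\tilde r_j\|^2$$
to within 1, where the sum is over completed batches. It satisfies
$$\sum_jn_j\mathrm{Err}_{\pi^j}(g)\le2F(g)+2F(f)\le4F(f)+2.$$
The $t_j$ grow geometrically, so (1) holds with $D_t=Ct^{d/(d+4)}$. By (2), we may take $\ell_t=Ch_t^2$. Then $\varepsilon_t$ is a constant multiple of $t^{-2/(d+4)}$, and summing the bound of Theorem 1 gives the result. ∎

## D Proof of Proposition 1

Write $r=r_g$. For every $x$, marginal revenue is nonnegative at the left end of $P$ and nonpositive at the right end. The average revenue on a box has second derivative in $[-M,-\mu]$, so its optimal price is its unique stationary point.

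(a) Consider an accepted split of $A$ on feature $i$ at threshold $b$. Its gain is positive, so $b$ is interior. Let $p_1,p_2$ be the prices of the children, let $\delta=|p_2-p_1|$, and put
$$G=\mathbb E\big[(r(X,p_2)-r(X,p_1))\mathbf 1_{A_2}(X)\big].$$
Stationarity of $p_2$ gives
$$\tfrac\mu2\delta^2\,\mathbb P(A_2)\le G\le\tfrac M2\delta^2\,\mathbb P(A_2). \tag{5}$$
The parent could charge $p_1$ throughout, so the gain is at most $G$. Hence $\delta\ge\sqrt{2\theta/M}$.

Let $A'$ be the cross-section of $A$ in the other features, and $|A'|$ its volume. Let $q(y)$ be the integral over $A'$, at $x_i=y$, of $r(x,p_2)-r(x,p_1)$ times the density. This difference and its $x_i$-derivative are bounded by $M\delta$, so $q$ is $C\delta|A'|$-Lipschitz.

The threshold $b$ remains optimal when $p_1$ and $p_2$ are held fixed, so $q(b)=0$. If $A_2$ has width $w$ in feature $i$, it follows that $G\le C\delta|A'|w^2$. By (5), $G\ge c\delta^2|A'|w$. Thus $w\ge c\delta\ge c\sqrt\theta$. The same argument applies to $A_1$. Every side of a leaf either has length 1 or was created by an accepted split, which proves (a) and shows that the algorithm terminates.

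(b) Let $A$ be a leaf with sides $w_i$ and price $p_A$. Put $\phi(x)=\partial_pr(x,p_A)$, which has mean zero on $A$.

Split feature $i$ at its conditional median. The means of $\phi$ on the two halves are then $m$ and $-m$ for some $m$. By the density bounds, the means of $X_i$ on the two halves differ by at least $cw_i$. By independence, $y\mapsto\mathbb E[\phi(X)\mid X\in A,\ X_i=y]$ is monotone with slope at least $\lambda_i$ in absolute value. So $|m|\ge c\lambda_iw_i$.

On each half, the optimal price is at distance at least $|m|/M$ from $p_A$. Moving that far toward it gains at least $m^2/(2M)$ per customer. No split was accepted, so $\lambda_iw_i\le C\sqrt\theta$ for every $i$.

The oscillation of $\phi$ on $A$ is therefore at most $K\sum_i\lambda_iw_i\le C\sqrt\theta$. Since $\phi$ has mean zero, Assumption 2 gives $|p_A-\tau_g(x)|\le|\phi(x)|/\mu\le C\sqrt\theta$ on $A$. ∎

## E Proofs of Theorems 2 and 3

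**Theorem 2.** We use Assouad's method. Let $P=[0.3,0.75]$. For $\omega\in\{\pm1\}^D$ and a small constant $\alpha>0$, define $f_\omega=r_\omega/p$, where
$$r_\omega(x,p)=p\,(2s(x)-p)+\alpha w^2\sum_{b=1}^D\omega_b\,\psi_b(x)\sin\frac{p-s(x)}w.$$

For (a), let $u$ be uniform and let $z$ be independent and uniform on $D$ points. Let $\psi_b$ be the indicator of the $b$-th point, $s=(4+u)/10$, and $w=(D/T)^{1/4}$.

For (b), let $X$ be uniform, $s=0.4+\frac1{10d}\sum_ix_i$, and $w=1/\lceil T^{1/(d+4)}\rceil$. Partition $[0,1]^d$ into $D=w^{-d}$ equal cubes. Let $\psi_b$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $b$ and equal to 1 on the concentric cube of half the side.

In both cases $w\le1$ and $Tw^4\le D$. The $\psi_b$ have disjoint supports, each of probability at most $1/D$, and $\mathbb P(\psi_b=1)\ge c/D$.

The perturbation and its derivatives up to order two in the continuous variables are $O(\alpha)$. For small $\alpha$, we therefore have $f_\omega\in[0.04,0.8]$ and $-\partial_p^2r_\omega\in[1,3]$, and the optimal price is interior. The cross derivative of $r_\omega$ in price and any continuous feature lies between $1/2$ and $3/2$ times its positive unperturbed value. This verifies all the required assumptions.

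Let $\omega$ and $\omega'$ differ only in coordinate $b$. Where $\psi_b=1$, we have $\partial_pr_\omega(x,s(x))=\alpha w\omega_b$. So the two optimal prices lie on opposite sides of $s(x)$, each at distance at least $\alpha w/3$. At any price, the losses under the two models sum to at least $(\alpha w/3)^2$.

The two demand functions differ by $O(\alpha w^2)$, and only on the support of $\psi_b$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $C\alpha^2Tw^4/D$, for any algorithm. For small $\alpha$, Pinsker's inequality bounds their total variation distance by $1/2$.

The next customer's features are independent of the history. So at each time, the expected losses on $\{\psi_b=1\}$ under $\omega$ and $\omega'$ sum to at least $cw^2/D$. Summing over $b$ and $t$, and averaging over $\omega$, gives regret at least $cTw^2$. This is the stated bound in both cases. ∎

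**Theorem 3.** Let $z$ be uniform on $D$ markets and independent of $u$. A member of the class chooses one of the two models of Appendix A in each market, and the truth chooses $f$ in all of them. The initial sample has one record at $(u,p)=(1,0.3)$ in each market. Least squares then separates across markets.

Fix a market. With probability 0.6, the decoy starts there with a lead of 0.07. Condition on this event. As long as the decoy has kept its lead, prices in that market are within $h/10$ of $s$, so $\delta=g-f$ satisfies $|\delta|\le h$ at the prices charged.

Each customer in the market reduces the lead by $\delta^2-2\delta(y-f)$. Stop this process when the lead is lost. After $n$ customers in total, the reduction is $A_n+N_n$, where $A_n$ is the sum of the terms $\delta^2$ and $N_n$ is a martingale. We have
$$\mathbb EA_n\le nh^2/D,\qquad\mathbb EN_n^2\le nh^2/D.$$
By Markov's inequality and Doob's maximal inequality, there is an absolute $c_0>0$ such that, if $nh^2\le c_0D$, both processes stay below 0.03 up to time $n$ with probability at least $1/2$.

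Thus each customer $t\le1+c_0D/h^2$ is priced under the decoy with probability at least 0.3. The loss on such a customer is at least $\frac12(s/2-h/10)^2\ge1/200$. Summing over $t\le T$ proves the theorem. ∎

## F Proof of Theorem 4

By the Arzelà–Ascoli theorem, the revenue functions of $\mathcal F$ form a compact set in $C^1$. Each $\tau_g$ is $L$-Lipschitz in $x$. It also depends continuously on $g$, because
$$\mu\|\tau_g-\tau_{g'}\|_\infty\le\|\partial_p(r_g-r_{g'})\|_\infty.$$

**If there is no flat decoy, every run converges.** Take a subsequence $g_{t_k}\to g$. Write
$$\Delta=r_g-r_f,\qquad\Delta_k=r_{g_{t_{k+1}}}-r_f,\qquad\pi^k=\pi_{t_k}.$$
Then $\Delta_k\to\Delta$ in $C^1$, and $\pi^k\to\tau_g$ in $L_2$ by (2). The definition of a run gives
$$\|\Delta_k(\cdot,\pi^k)\|_{L_2}=o(h_{t_k}). \tag{6}$$
Passing to the limit and using continuity, $\Delta(x,\tau_g(x))=0$ for all $x$.

We claim that $\nabla_x\Delta$ also vanishes on the graph of $\tau_g$. Suppose that $\partial_{x_i}\Delta(x_0,\tau_g(x_0))\ne0$. Choose a small cube $Q\ni x_0$ of side $\rho$, and an interval $J$ containing a neighborhood of $\tau_g(Q)$ in $P$, so that $|\partial_{x_i}\Delta_k|\ge b>0$ on $Q\times J$ for all large $k$.

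Apply Lemma 1 with $K=1/\rho$ on each line in direction $i$. On half of $Q$, either $\pi^k\notin J$ or $|\Delta_k(\cdot,\pi^k)|>b\rho h_{t_k}/12$. The first alternative holds on a set whose measure tends to zero. The second then contradicts (6), which proves the claim.

Differentiating the identity $\Delta(x,\tau_g(x))=0$ now gives
$$\partial_p\Delta(x,\tau_g(x))\,\nabla\tau_g(x)=0\quad\text{almost everywhere}.$$
On the relatively open set $O=\{\tau_g\ne\tau_f\}$, Assumption 2 gives $\partial_p\Delta(x,\tau_g(x))=-\partial_pr_f(x,\tau_g(x))\ne0$. So the Lipschitz function $\tau_g$ is locally constant on $O$. If $O$ were nonempty, $g$ would be a flat decoy.

Hence every limit point has $\tau_g=\tau_f$. By compactness, $\tau_{g_t}\to\tau_f$ uniformly, and (2) gives $\mathrm{Reg}_f(\pi_t)\to0$.

**If there is a flat decoy, some run fails.** Let $g$ be a flat decoy, and define $\Delta$ and $O$ as above. Take $g_t=g$. Let $\pi_t$ be the grid of side $h_t=1/t$, with each cell priced optimally for $g$. By Assumption 2, the price of a cell lies in the range of $\tau_g$ over that cell. So $|\pi_t-\tau_g|\le Ch_t$, and the functions $h_t^{-1}\Delta(x,\pi_t(x))$ are uniformly bounded.

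If $x\in O$, then eventually $\pi_t(x)=\tau_g(x)$, and these functions vanish at $x$. If $x\notin O$, then both $\Delta$ and $\partial_p\Delta$ vanish at $(x,\tau_g(x))$, so they are $O(h_t)$ at $x$. By dominated convergence, $\mathrm{Err}_{\pi_t}(g)=o(h_t^2)$. The sequence is therefore a run, and $\mathrm{Reg}_f(\pi_t)\to\mathrm{Reg}_f(\tau_g)>0$. ∎

**Attaining the accuracy of a run.** Let $h_s\to0$ be deterministic. Collect enough sales under $\pi_s$ that a fine histogram $\tilde r_s$ within its leaves estimates $r_f(\cdot,\pi_s)$ with mean squared error at most $2^{-s}h_s^3$. Let $g_t\in\mathcal F$ minimize $\sum_{s<t}h_s^{-3}\|r_g(\cdot,\pi_s)-\tilde r_s\|^2$ to within 1. The value of this objective at $f$ is almost surely bounded in $t$. Hence $\sup_{t>s}\mathrm{Err}_{\pi_s}(g_t)=O(h_s^3)$ almost surely.
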